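# Rényi Entropy Power Inequalities for Dependent Real Variables *via* Total Positivity and a Variational Rotation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a sharp entropy power inequality (EPI) for two arbitrarily dependent real random variables, assuming that they and their sum have finite entropies. Dependence enters only through the Kullback–Leibler divergence $\Delta$ of the joint law from the class of totally positive laws. The bound is the exact infimum of the entropy of the sum, given the two marginal entropies and an upper bound on $\Delta$. It strengthens the sharp Young inequality on the line, whose entropic form has the mutual information in place of $\Delta$. We deduce that the Rényi EPIs of Bobkov–Chistyakov, Ram–Sason, Li and Rioul of orders $1<r<\infty$ hold with unchanged constants for totally positive pairs whose marginal densities are in $L^r$. The same is true for any number of real variables with a hierarchical ferromagnetic law. The proof replaces the rotation of two normal variables by the solution of a convex variational problem.

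## 1. Introduction

Shannon's EPI [1] states that the entropy power $N=e^{2h}$ is superadditive on independent real random variables. Dembo, Cover and Thomas [2] connected it to Rényi entropies through Young's convolution inequality with sharp constant.

For a single Rényi order $r>1$, Bobkov and Chistyakov [3] proved superadditivity up to a constant, which Ram and Sason [4] improved. Bobkov and Marsiglietti [5] and Li [6] replaced the constant by an exponent. Rioul [7], building on [8], derived these inequalities and a common generalization by transporting the summands from independent normal variables and rotating them. All these results assume independence.

For dependent summands, Takano [9], Johnson [10] and Rioul [11] obtained Shannon EPIs under conditions on Fisher informations along the whole heat flow. Madiman, Melbourne and Roberto [12] found a condition on the density itself: if it is log-supermodular (totally positive), then $N(X+Y)\ge N(X|Y)+N(Y|X)$. For arbitrary pairs, the entropic form of Young's inequality (see [13]) gives an EPI with a penalty depending on the mutual information $I(X;Y)$. The last two bounds deteriorate under strong positive dependence, although for normal variables such dependence only increases the entropy of the sum.

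We show that only the departure from total positivity has to be paid for. Let $\Delta\le I(X;Y)$ be the divergence of the law of $(X,Y)$ from the totally positive laws, and put $\rho=\sqrt{1-e^{-2\Delta}}$. If $X$, $Y$ and $X+Y$ are real with finite entropies and $\rho^2N(X)\le N(Y)\le N(X)$, then
$$N(X+Y)\ \ge\ N(X)+N(Y)-2\rho\sqrt{N(X)N(Y)}.\tag{1}$$
Theorem 3 also gives the bound when $N(Y)<\rho^2N(X)$, and shows that both bounds are optimal.

The case $\Delta=0$ is Shannon's inequality for totally positive pairs. That case does not by itself give Rényi inequalities, because these involve tilting the law by a function of $X+Y$, which generally destroys total positivity. The sharp dependence on $\Delta$ overcomes this and produces exactly the constants of [3,4,6,7].

The main ingredient is a substitute for the normal rotation of [7,8]. For independent standard normal $X,Y$, the rotated variable $U=\sqrt{1-\lambda}\,X-\sqrt\lambda\,Y$ minimizes
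$$\mathbb E\bigl[\tfrac12U^2-(1-\lambda)\log\partial_xU-\lambda\log(-\partial_yU)\bigr].\tag{2}$$
We use this property to define $U$ for dependent variables. Total positivity then controls a cross term in the Euler–Lagrange equation, much as it controls the off-diagonal Fisher information in [12].

**Notation.** Logarithms are natural. We write $\bar\lambda=1-\lambda$ and $r'=r/(r-1)$, and $D$ is the Kullback–Leibler divergence. A variable has *finite entropy* if it has a density $f$ with $f\log f$ integrable. The standard normal distribution function is $\Phi$.

Section 2 collects definitions. Section 3 constructs the variational rotation and proves an information inequality on the unit square. The EPI for arbitrary pairs is derived in Section 4 and the Rényi EPIs in Section 5. Section 6 concludes.

## 2. Preliminary Definitions and Properties

**Definition 1** (Rényi Entropy Power). If $X$ has density $f\in L^r(\mathbb R)$ with $1<r<\infty$, then $h_r(X)=-r'\log\|f\|_r$ and $N_r(X)=e^{2h_r(X)}$.

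**Definition 2** (Total Positivity). A probability law $P$ on $\mathbb R^2$ is *totally positive* (TP2) if
$$P(A\times B)\,P(A'\times B')\ge P(A\times B')\,P(A'\times B)$$
for all Borel sets such that $A$ lies entirely to the left of $A'$ and $B$ entirely to the left of $B'$.

This holds if $P$ has a density with $p(x,y)p(x',y')\ge p(x,y')p(x',y)$ for $x<x'$ and $y<y'$. Product laws and positively correlated normal laws are examples; see [14] for many others.

**Lemma 1** (Stability). *Total positivity is preserved by nondecreasing maps of each coordinate, and by multiplying the law by $a(x)b(y)$, where $a,b\ge0$ and the result has mass one.*

*Proof.* Preimages of ordered sets under a nondecreasing map are ordered. For simple functions $a,b$, the second assertion follows by expanding both sides. The general case follows by monotone convergence. ∎

**Definition 3** (Divergence from Total Positivity). If $(X,Y)$ has law $Q$, then
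$$\Delta(X,Y)=\inf\{D(Q\|P):\ P\text{ is TP2}\}.$$

Thus $0\le\Delta(X,Y)\le I(X;Y)$. By Lemma 1 and data processing, nondecreasing maps of $X$ and $Y$ do not increase $\Delta$.

**Definition 4** (Young's Constant). For $1<r<\infty$ and positive weights $\lambda=(\lambda_1,\dots,\lambda_m)$ of sum one, let $H(\lambda)=-\sum_i\lambda_i\log\lambda_i$ and, as in [7],
$$A_r(\lambda)=r'\Bigl[\sum_i\Bigl(1-\frac{\lambda_i}{r'}\Bigr)\log\Bigl(1-\frac{\lambda_i}{r'}\Bigr)-\Bigl(1-\frac1{r'}\Bigr)\log\Bigl(1-\frac1{r'}\Bigr)\Bigr].$$
Put $C_r=\frac12(H+A_r)$. A number $\lambda\in(0,1)$ stands for the weights $(\lambda,\bar\lambda)$.

Differentiating $A_r(\lambda)/r'$ with respect to $1/r'$ gives
$$A_r(\lambda)=-r'\int_0^{1/r'}g(\theta)\,d\theta,\qquad g(\theta)=\lambda\log\frac{1-\lambda\theta}{1-\theta}+\bar\lambda\log\frac{1-\bar\lambda\theta}{1-\theta}.\tag{3}$$

## 3. An Information Inequality

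This section proves the following statement.

**Theorem 1** (Information Inequality). *Let $Q$ be a law on $[0,1]^2$ with uniform marginals and $P$ a TP2 law on $[0,1]^2$. Let $F:[0,1]^2\to[0,1]$ be $C^1$ with positive partial derivatives. For $0<\lambda<1$ and $1<r<\infty$,*
$$\int\bigl(\lambda\log F_x+\bar\lambda\log F_y\bigr)\,dQ\le-C_r(\lambda)+r'D(Q\|P).\tag{4}$$

To avoid regularity questions for (2), we keep $x$ continuous and make $y$ discrete.

### 3.1. The Variational Problem

Divide $[0,1]$ into equal intervals $J_1,\dots,J_K$. A *checkerboard density* is a positive density on $[0,1]^2$ that has uniform marginals and is constant on each $J_i\times J_k$. Fix $\lambda$ and a TP2 checkerboard density $\pi$.

Let $n\ge2K$ be a multiple of $K$, and let $0<\varepsilon\le1$. For a family $f=(f_1,\dots,f_n)$ of functions on $[0,1]$, called *rows*, write
$$\langle f\rangle=\frac1n\sum_{j=1}^n\int_0^1f_j\,dx,\qquad \nabla f_j=n(f_j-f_{j+1})\quad(j<n).$$
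Any term containing $\nabla$ is omitted on the last row.

Let $\mathcal Q$ be the set of families $q$, bounded above and away from zero, such that $\int q_j=1$ for all $j$ and $\frac1n\sum_jq_j=1$ a.e. A checkerboard density belongs to $\mathcal Q$ if its $j$th row is taken to be its value on the strip $(j-1)/n<y<j/n$. Total positivity of $\pi$ says that
$$\pi_j/\pi_{j+1}\ \text{ is nonincreasing in }x.\tag{5}$$

We next truncate the logarithm. Put $\delta=e^{-n^2}$. Choose a bounded nonincreasing $C^1$ function $V\ge0$ on $\mathbb R$ such that $V(t)=1/t$ on $[\delta,1/\delta]$, $tV(t)\le1$ everywhere, and $V(t)=0$ for large $t$. Then $\varphi(t)=-\int_1^tV$ is convex and bounded below, and
$$\varphi(t)\le-\log t\ \ (0<t\le1/\delta),\qquad\varphi(t)\ge-\log t\ \ (t\ge\delta),\qquad\varphi(t)\ge n^2\ \ (t\le\delta).\tag{6}$$

Let $\mathcal U$ be the set of families of nondecreasing functions $U_j:[0,1]\to\mathbb R$, with a.e. derivatives $U_j'$. Define
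$$L(U)=\tfrac12U^2-\bar\lambda\log U'+\lambda\varphi(\nabla U),\qquad\operatorname{osc}U=\frac1n\sum_j\bigl(U_j(1)-U_j(0)\bigr),$$
$$\mathcal E(q)=\inf_{U\in\mathcal U}\bigl\{\langle qL(U)\rangle+\varepsilon\operatorname{osc}U\bigr\}+\langle q\log q\rangle+\tfrac12\log2\pi\qquad(q\in\mathcal Q).\tag{7}$$
The choice $U_j(x)=x-j/n$ has $L\le\frac12$, so
$$\mathcal E(q)\le\langle q\log q\rangle+3.\tag{8}$$

A nondecreasing $u$ satisfies $\int e^{-u^2/2}u'\le\sqrt{2\pi}$. If $0\le w\le C$ and $\int w=t$, Jensen's inequality therefore gives
$$\int_0^1w\,\bigl(\tfrac12u^2-\log u'\bigr)\,dx\ge t\log\frac{t}{C\sqrt{2\pi}}.\tag{9}$$

**Lemma 2** (Change of Variable). *For a fixed checkerboard density $q$ and $F$ as in Theorem 1,*
$$\liminf_{n\to\infty}\ \inf_\varepsilon\ \mathcal E(q)\ge H(\lambda)+\iint q\,\bigl(\lambda\log F_x+\bar\lambda\log F_y\bigr).$$

*Proof.* Discard the term $\varepsilon\operatorname{osc}U\ge0$ and consider any $U$ with $\langle qL(U)\rangle\le1$. The positive constants $c,C$ below do not depend on $n$ or $U$.

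Let $Z$ be the set of $x$ such that $\nabla U_j(x)<\delta$ for some $j$. By (6),
$$\varphi(\nabla U_j)\ge-\log n-|U_j|-|U_{j+1}|,\tag{10}$$
and for every $x$,
$$\frac1n\sum_jq_j\bigl(\tfrac12U_j^2+\varphi(\nabla U_j)\bigr)\ge\frac cn\sum_jU_j^2-C\log n+cn\mathbf 1_Z(x).\tag{11}$$
Now $L=\bar\lambda(\frac12U^2-\log U')+\lambda(\frac12U^2+\varphi(\nabla U))$, so (9) and (11) imply
$$\langle U^2\rangle+n|Z|\le C\log n.\tag{12}$$

Define $u(x,y)$ for $0\le y\le1-1/n$ by setting $u(x,(j-1)/n)=U_j(x)$ and interpolating linearly in $y$. Let $S$ be the set of points with $x\notin Z$ that lie in a strip whose index $j$ is not a multiple of $n/K$. By (12), $|S|\to1$. On each of these strips $q_j=q_{j+1}$.

Put $\ell_j=\frac12U_j^2-\bar\lambda\log U_j'$ and
$$\widehat L=\tfrac12u^2-\bar\lambda\log u_x-\lambda\log(-u_y).$$
For $x\notin Z$, convexity and (6) show that the average of $\widehat L$ across strip $j$ is at most $\frac12(\ell_j+\ell_{j+1})+\lambda\varphi(\nabla U_j)$. Hence $\langle qL(U)\rangle-\int_Sq\widehat L$ is at least the sum of three remainders:

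- The part of $\langle qL(U)\rangle$ over $Z$. This is at least $-o(1)$ by (9), (11) and $|Z|\to0$.
- The terms $\frac1{2n}\int_{Z^c}q_j\ell_j$ for the first and last rows of each of the $K$ blocks. These are at least $-C/n$ by (9).
- The terms $\frac\lambda n\int_{Z^c}q_j\varphi(\nabla U_j)$ for the last row of each block. These are at least $-C\sqrt{(\log n)/n}$ by (10) and (12).

Thus $\langle qL(U)\rangle\ge\int_Sq\widehat L-o(1)$.

The map $(\Phi(u),F):S\to[0,1]^2$ is injective. Indeed, two distinct points with the same value of $F$ can be labelled so that $x<x'$ and $y>y'$, and then $u(x,y)\le u(x',y)<u(x',y')$. The map is differentiable a.e., with Jacobian $\Psi=\Phi'(u)(u_xF_y-u_yF_x)$. The area formula on its set of differentiability gives $\int_S\Psi\le1$. By Jensen's inequality, $\int_Sq\log(\Psi/q)\le o(1)$.

On the other hand, the weighted arithmetic-geometric mean inequality gives
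$$\log\Psi\ge-\widehat L-\tfrac12\log2\pi+H(\lambda)+\lambda\log F_x+\bar\lambda\log F_y.$$
Integrating against $q$ over $S$ completes the proof. ∎

### 3.2. The Optimal Rotation

Fix $0<\theta<1$, and put $s=\theta/(1-\theta)$ and $a=\bar\lambda s$. Let $W$ be the finite-dimensional space of families $\omega_j(x)=\alpha(x)+\beta_j$ with $\alpha$ constant on each $J_i$.

To $U\in\mathcal U$ and $\omega\in W$ we associate
$$v=U',\qquad G=\pi^{1+s}e^{s\left(U^2/2+\lambda\varphi(\nabla U)+\omega\right)},\qquad q=Gv^{-a}=\pi^{1+s}e^{s(L(U)+\omega)}.\tag{13}$$
We also set $\mu_0=\mu_n=0$ and
$$\mu_j=\lambda q_jV(\nabla U_j)\quad(0<j<n),\qquad\tau_j=\frac{n(\mu_j-\mu_{j-1})}{q_j},\qquad\sigma=U-\tau.$$
In this subsection $\mathbb Ef$ means $\langle qf\rangle$.

**Lemma 3** (Variational Rotation). *There are $U\in\mathcal U$ and $\omega\in W$, with $\omega$ bounded uniformly in $\varepsilon$, that have the following properties.*

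*(i) Each $U_j$ is continuous, and is $C^2$ with $v_j>0$ on the closure of each $J_i$. The function $M_j=\bar\lambda q_j/v_j$ is continuous, and*
$$M_j'=-q_j\sigma_j,\qquad M_j(0)=M_j(1)=\varepsilon.\tag{14}$$

*(ii) Inside each $J_i$,*
$$\Bigl(\frac1{v_j}\Bigr)'=-\frac{q_j'}{q_jv_j}-\frac{\sigma_j}{\bar\lambda},\qquad(1+a)\,q_j'=sn\,(\mu_jv_{j+1}-\mu_{j-1}v_j).\tag{15}$$

*(iii) The family $q$ belongs to $\mathcal Q$, and $U$ attains the infimum in (7). Moreover, $q$ maximizes $\theta\mathcal E(\cdot)-D(\cdot\|\pi)$ on $\mathcal Q$.*

*Proof.* We minimize
$$\mathcal J(U,\omega)=\frac1s\langle q\rangle-\langle\omega\rangle+\varepsilon\operatorname{osc}U.$$

*Existence.* Let $\omega_{ij}$ be the value of $\omega_j$ on $J_i$. Jensen's inequality on $J_i$, together with (9) and the lower bound on $\varphi$, gives
$$\mathcal J\ge\sum_{i,j}\Bigl[c\exp\Bigl(s\omega_{ij}+c\int_{J_i}U_j^2\Bigr)-\frac{\omega_{ij}}{Kn}\Bigr]+\varepsilon\operatorname{osc}U,$$
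with $c>0$ independent of $\varepsilon$. Also $\inf\mathcal J$ is bounded above uniformly in $\varepsilon$. Along a minimizing sequence, $\omega$ is therefore bounded uniformly in $\varepsilon$, and $U$ is uniformly bounded for fixed $\varepsilon$. By Helly's theorem a subsequence converges pointwise.

For lower semicontinuity, use the formula
$$\int G_jv_j^{-a}\,dx=\sup_M\Bigl\{(1+a)\int G_j^{\frac1{1+a}}(M/a)^{\frac a{1+a}}\,dx-\int M\,dU_j\Bigr\},$$
where $M\ge0$ is continuous. To verify it, maximize pointwise, truncate the maximizer, set it to zero on a null set carrying the singular part of $dU_j$, and approximate in $L^1(dx+dU_j)$. Each expression in braces is continuous along our subsequence. Hence a minimizer exists. At the minimizer, $v$ and $q$ are positive and finite a.e.

*Proof of (i).* For $\phi\in C^1(\mathbb R)$ and small $|t|$, we may replace $U_j$ by $U_j+t\phi(U_j)$. Stationarity gives
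$$\int q_j\sigma_j\,\phi(U_j)-\bar\lambda\int q_j\,\phi'(U_j)+\varepsilon\bigl[\phi(U_j(1))-\phi(U_j(0))\bigr]=0.$$
Define for now $M_j(x)=\varepsilon-\int_0^xq_j\sigma_j$. The choice $\phi=1$ gives $M_j(1)=\varepsilon$. The function $U_j$ is strictly increasing; let $\chi$ be its continuous generalized inverse. By Fubini's theorem the stationarity condition becomes
$$\int_{U_j(0)}^{U_j(1)}\phi'(u)\,M_j(\chi(u))\,du=\bar\lambda\int q_j\,\phi'(U_j)\,dx.$$
Since $\phi'$ is an arbitrary continuous function, this is an equality of measures in the variable $u$. Taking images under $\chi$ yields
$$M_j\,dU_j=\bar\lambda q_j\,dx.\tag{16}$$

In particular $M_j\ge0$. Suppose that $M_j(x_0)=0$, so that $x_0<1$. Since $U$ and $V$ are bounded and $\mu_{j-1}\ge0$, we have $M_j'\le Cq_j$. By (16), for $x>x_0$,
$$\max_{[x_0,x]}M_j\le\frac C{\bar\lambda}\,dU_j\bigl((x_0,x]\bigr)\max_{[x_0,x]}M_j.$$
For $x$ close to $x_0$ this forces $M_j=0$ on $[x_0,x]$, contradicting $q_j>0$.

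Hence $M_j>0$ on $[0,1]$. By (16), $U_j$ is absolutely continuous and $M_j=\bar\lambda q_j/v_j$, that is,
$$v_j^{1+a}=\bar\lambda G_j/M_j.\tag{17}$$
On the closure of each $J_i$ the right side is continuous and positive. So $U$ is $C^1$ there, $q$ is continuous and $M$ is $C^1$. Using (17) again, $U$ is $C^2$.

*Proof of (ii).* The first identity follows by differentiating $1/v_j=M_j/(\bar\lambda q_j)$. Differentiating (13) gives
$$q_j'=sq_jU_jv_j-sn\mu_j(v_j-v_{j+1})-aq_jv_j'/v_j.$$
Substituting $v_j'/v_j=q_j'/q_j+\sigma_jv_j/\bar\lambda$ and $q_j(U_j-\sigma_j)=n(\mu_j-\mu_{j-1})$ gives the second identity.

*Proof of (iii).* Stationarity in $\omega$ gives $\int q_j=1$ and $\langle q\mathbf 1_{J_i}\rangle=1/K$. Summing the second identity of (15) over $j$ shows that $\sum_jq_j$ is constant on each $J_i$. It therefore equals $n$. Thus $q\in\mathcal Q$ and $q_j\le n$.

Integration by parts in (14) and summation by parts give, for $\xi\in\mathcal U$ and any bounded family $\eta$,
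$$\bar\lambda\,\mathbb E[\xi'/v]\le\mathbb E[\sigma\xi]+\varepsilon\operatorname{osc}\xi,\qquad\lambda\,\mathbb E[V(\nabla U)\nabla\eta]=\mathbb E[\tau\eta].\tag{18}$$
The first relation is an equality when $\xi=U$. By convexity,
$$L(\xi)-L(U)\ge U(\xi-U)-\bar\lambda\frac{\xi'-v}{v}-\lambda V(\nabla U)\nabla(\xi-U).$$
Since $U=\sigma+\tau$, (18) shows that the right side has expectation at least $\varepsilon(\operatorname{osc}U-\operatorname{osc}\xi)$. So $U$ attains the infimum in (7).

Finally, $L(U)=s^{-1}\log q-\theta^{-1}\log\pi-\omega$. For every $\tilde q\in\mathcal Q$ it follows that
$$\mathcal E(\tilde q)-\frac1\theta D(\tilde q\|\pi)\le-\frac1sD(\tilde q\|q)-\langle\omega\rangle+\varepsilon\operatorname{osc}U+\tfrac12\log2\pi,$$
with equality at $\tilde q=q$. ∎

For independent normal variables, the two terms of the rotated variable are orthogonal. The next lemma is the corresponding statement for $U=\sigma+\tau$. It is the only place where (5) is used.

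**Lemma 4** (Cross Term). *For fixed $n$, as $\varepsilon\to0$, we have $\varepsilon\operatorname{osc}U\to0$ and*
$$\mathbb E\tau^2\le(1+\bar\lambda s)\,\mathbb E[\tau U]+o(1),\qquad\mathbb E\sigma^2\le\bar\lambda(1+\lambda s)+o(1).\tag{19}$$

*Proof.* Consider
$$B(x)=\sum_{j<n}\mu_j\Bigl(\frac1{v_{j+1}}-\frac1{v_j}\Bigr)=\frac\lambda{\bar\lambda}\sum_{j<n}V(\nabla U_j)\,M_j\Bigl(\frac{v_j}{v_{j+1}}-1\Bigr).$$
The difference $\omega_j-\omega_{j+1}$ does not depend on $x$. By (17), $(v_j/v_{j+1})^{1+a}$ is therefore $(\pi_j/\pi_{j+1})^{1+s}$ times a positive continuous function. By (5), every jump of $B$ is downward.

Inside each $J_i$ we have
$$\mu_j'=\mu_jq_j'/q_j+\lambda nq_jV'(\nabla U_j)(v_j-v_{j+1}).$$
Since $V'\le0$, the second term contributes a nonpositive amount to $B'$. The first identity in (15) and summation by parts then give
$$B'\le\sum_{j=1}^n\Bigl(\frac{\mu_j}{v_{j+1}}-\frac{\mu_{j-1}}{v_j}\Bigr)\frac{q_j'}{q_j}+\frac1{\bar\lambda}\sum_{j=1}^n(\mu_j-\mu_{j-1})\sigma_j.$$
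Insert the second identity of (15). Because $t+1/t\ge2$ for $t>0$,
$$\Bigl(\frac{\mu_j}{v_{j+1}}-\frac{\mu_{j-1}}{v_j}\Bigr)(\mu_jv_{j+1}-\mu_{j-1}v_j)\le(\mu_j-\mu_{j-1})^2.$$
Consequently $\bar\lambda B'\le\frac1n\sum_jq_j\bigl(\frac a{1+a}\tau_j^2+\tau_j\sigma_j\bigr)$. Integrating and using the sign of the jumps,
$$\bar\lambda\bigl(B(1)-B(0)\bigr)\le\mathbb E[\tau U]-\frac{\mathbb E\tau^2}{1+a}.\tag{20}$$

At $x=0$ and $x=1$ we have $M_j=\varepsilon$. There, (17) and $q_j\le n$ give
$$c\,\varepsilon^{-1}e^{sU_j^2/2}\le v_j^{1+a}\le(n/\varepsilon)^{1+a},$$
with $c>0$ independent of $\varepsilon$. Hence $v_j\to\infty$ and $U_j^2=O(\log(1/\varepsilon))$ at both endpoints. The second fact gives $\varepsilon\operatorname{osc}U\to0$. The first gives $B(0),B(1)\to0$, because $\mu_j\le n\sup V$. So (20) proves the first bound in (19).

By (18) and $tV(t)\le1$, we have $\mathbb E[\sigma U]\le\bar\lambda$ and $\mathbb E[\tau U]\le\lambda$. Therefore
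$$\mathbb E\sigma^2=\mathbb E[\sigma U]-\mathbb E[\tau U]+\mathbb E\tau^2\le\bar\lambda+a\lambda+o(1),$$
which is the second bound. ∎

We now compare $U$ with the maps that transport the conditional laws of $q$ to a normal law.

**Lemma 5** (Normal Transport). *The maximizer $q$ of Lemma 3 satisfies*
$$\limsup_{n\to\infty}\ \limsup_{\varepsilon\to0}\ \mathcal E(q)\le\tfrac12H(\lambda)+\tfrac12g(\theta).$$

*Proof.* Fix $0<\kappa<\frac12$ and put $\zeta(t)=\Phi^{-1}(\kappa+(1-2\kappa)t)$ on $[0,1]$. This function is smooth, and
$$\tfrac12\zeta^2-\log\zeta'=-k,\qquad k=\tfrac12\log2\pi+\log(1-2\kappa).$$
Define
$$\xi_j(x)=\zeta\Bigl(\int_0^xq_j\Bigr),\quad\eta_j(x)=-\zeta\Bigl(\frac1n\sum_{l<j}q_l(x)\Bigr),\quad c_1=\sqrt{\frac{\bar\lambda}{1+\lambda s}},\quad c_2=\sqrt{\frac\lambda{1+\bar\lambda s}}.$$
By convexity,
$$-\log v\le-\log(c_1\xi')+c_1\xi'/v-1,$$
$$\varphi(\nabla U)\le\varphi(c_2\nabla\eta)+V(\nabla U)(c_2\nabla\eta-\nabla U).$$
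Take expectations and apply (18). Then use (19) together with
$$c_1\sigma\xi\le\frac{\sigma^2}{2(1+\lambda s)}+\frac{\bar\lambda}2\xi^2,\qquad c_2\tau\eta\le\frac{\tau^2}{2(1+\bar\lambda s)}+\frac\lambda2\eta^2.$$
As $\varepsilon\to0$, this gives
$$\tfrac12\bar\lambda-\bar\lambda\,\mathbb E\log v\le\bar\lambda\,\mathbb E\bigl[\tfrac12\xi^2-\log(c_1\xi')\bigr]+o(1),$$
$$\tfrac12\mathbb E[\tau U]+\lambda\,\mathbb E\varphi(\nabla U)\le\lambda\,\mathbb E\bigl[\tfrac12\eta^2+\varphi(c_2\nabla\eta)\bigr]+o(1).$$
The two left sides add up to at least $\mathbb EL(U)$, because $\mathbb EU^2\le\bar\lambda+\mathbb E[\tau U]$.

The first bracket on the right equals $-k-\log(c_1q)$. For the second bracket and $j<n$, the mean value theorem gives $\nabla\eta_j=q_j\zeta'(t)$, where $t$ is within $q_j/n$ of the argument defining $\eta_j$. For large $n$ we thus have $c_2\nabla\eta_j\le1/\delta$. By (6), the bracket is at most
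$$-k-\log(c_2q_j)+C_\kappa q_j/n.$$
On the last row, which has mass $1/n$, it exceeds this bound by at most $C_\kappa+\log n$. Hence
$$\mathcal E(q)\le-\bar\lambda\log c_1-\lambda\log c_2-\log(1-2\kappa)+C_\kappa\Bigl(\mathbb E\frac qn+\frac{\log n}n\Bigr)+o(1).$$
The first two terms equal $\frac12H(\lambda)+\frac12g(\theta)$.

It remains to bound $\mathbb E[q/n]$. Maximality of $q$ and (8) give
$$\theta\mathcal E(\pi)\le\theta\mathcal E(q)-D(q\|\pi)\le-(1-\theta)\langle q\log q\rangle+3+\log\max\pi.$$
Lemma 2 bounds $\mathcal E(\pi)$ from below. So $\mathbb E\log^+q$ is bounded, uniformly in $\varepsilon$ and large $n$. Since $q\le n$,
$$q/n\le n^{-1/2}+2\log^+q/\log n,$$
and $\mathbb E[q/n]\to0$ uniformly in $\varepsilon$. Now let $\varepsilon\to0$, $n\to\infty$ and $\kappa\to0$, in this order. ∎

### 3.3. Proof of the Information Inequality

Suppose first that $Q$ and $P$ have checkerboard densities $q$ and $\pi$. We integrate over the parameter $\theta$, as in Herbst's argument [15, Chapter 5]. Put
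$$\Gamma(\theta)=\sup_{\tilde q\in\mathcal Q}\{\theta\mathcal E(\tilde q)-D(\tilde q\|\pi)\},$$
so that $\Gamma(0)=0$. Let $q^\theta$ be the maximizer of Lemma 3. For a partition $0=\theta_0<\dots<\theta_l=1/r'$, testing $\Gamma(\theta_{i-1})$ with $q^{\theta_i}$ gives
$$\Gamma(\theta_i)\le\Gamma(\theta_{i-1})+(\theta_i-\theta_{i-1})\,\mathcal E(q^{\theta_i}).$$
Summing over $i$,
$$\mathcal E(q)\le r'D(q\|\pi)+r'\sum_i(\theta_i-\theta_{i-1})\,\mathcal E(q^{\theta_i}).$$
Let $\varepsilon\to0$ and then $n\to\infty$, using Lemmas 2 and 5, and finally refine the partition. By (3),
$$H(\lambda)+\iint q\,(\lambda\log F_x+\bar\lambda\log F_y)\le r'D(q\|\pi)+\tfrac12H(\lambda)-\tfrac12A_r(\lambda).$$
This is (4).

In general, let $\mathbf Q,\mathbf P$ be the matrices of probabilities of the cells $J_i\times J_k$. The $2\times2$ minors of $\mathbf P$ are nonnegative. Choose a doubly stochastic matrix $\mathbf S$ close to the identity, with positive entries and nonnegative $2\times2$ minors. Such a matrix is obtained as a product of matrices that mix two adjacent indices with weights $1-t$ and $t$, for small $t$.

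Put $\tilde{\mathbf Q}=\mathbf S\mathbf Q\mathbf S^{\mathsf T}$ and $\tilde{\mathbf P}=\mathbf S\mathbf P\mathbf S^{\mathsf T}$. Both are positive, $\tilde{\mathbf Q}$ has uniform marginals, and $\tilde{\mathbf P}$ has nonnegative $2\times2$ minors by the Cauchy–Binet formula.

By Sinkhorn's theorem [16], the rows and columns of a positive square matrix can be rescaled to make its marginals uniform. Let $\boldsymbol\pi$ be this rescaling of $\tilde{\mathbf P}$. Its $2\times2$ minors are still nonnegative. Since $\log(\boldsymbol\pi/\tilde{\mathbf P})$ is a row function plus a column function, data processing gives
$$D(\tilde{\mathbf Q}\|\boldsymbol\pi)=D(\tilde{\mathbf Q}\|\tilde{\mathbf P})-D(\boldsymbol\pi\|\tilde{\mathbf P})\le D(Q\|P).$$
Apply the checkerboard case to $\tilde{\mathbf Q}$ and $\boldsymbol\pi$. Let $\mathbf S$ tend to the identity and then $K\to\infty$. The integrand in (4) is continuous, so the left side converges. ∎

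## 4. The EPI for Arbitrary Dependence

**Theorem 2** (Strengthened Young Inequality). *Let $X,Y$ be real random variables such that $X$, $Y$ and $X+Y$ have finite entropies. For $0<\lambda<1$ and $1<r<\infty$,*
$$h(X+Y)\ge\lambda h(X)+\bar\lambda h(Y)+C_r(\lambda)-r'\Delta(X,Y).\tag{21}$$
*If $X,Y$ are bounded and $\Delta(X,Y)<\infty$, the assumption on $X+Y$ follows from the others.*

*Proof.* Let $Q$ be the law of $(X,Y)$, and let $P$ be TP2 with $D(Q\|P)<\infty$.

Suppose first that $X,Y$ are bounded, with quantile functions $T_1,T_2$ on $[0,1]$. Their distribution functions map $Q$ to a law with uniform marginals and $P$ to a TP2 law. The divergence does not increase under this map.

Let $T_{1,k},T_{2,k}$ be the Bernstein polynomials of degree $k$ of $T_1,T_2$. They converge boundedly a.e. to $T_1,T_2$. Put $\ell_i=T_1(\frac{i+1}k)-T_1(\frac ik)>0$. Then $T_{1,k}'=\sum_ik\ell_ib_i$, where the $b_i\ge0$ sum to one and each has integral $1/k$. Therefore
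$$\int_0^1\log T_{1,k}'\ge\frac1k\sum_i\log(k\ell_i)\ge h(X).$$
The last step is Gibbs' inequality for the density equal to $1/(k\ell_i)$ on the $i$th quantile interval. The same holds for $Y$.

Let $I$ be a compact interval containing all sums $T_1(x)+T_2(y)$, and let $\phi$ be a positive continuous density on $I$. Apply Theorem 1 to
$$F(x,y)=\int_{\min I}^{T_{1,k}(x)+T_{2,k}(y)}\phi$$
and let $k\to\infty$. We obtain
$$-\mathbb E\log\phi(X+Y)\ge\lambda h(X)+\bar\lambda h(Y)+C_r(\lambda)-r'D(Q\|P).$$
By the Donsker–Varadhan formula, the infimum of the left side over $\phi$ is $h(X+Y)$ if $X+Y$ has a density, and $-\infty$ otherwise. This proves both assertions for bounded variables.

In general, condition $Q$ on $[-k,k]^2$ and let $k\to\infty$. The divergence from $P$ converges to $D(Q\|P)$. For each of $X$, $Y$ and $X+Y$, the unnormalized densities $f_k$ increase to the density $f$, and $|f_k\log f_k|\le f|\log f|+f/e$. So the three entropies converge as well. It remains to take the infimum over $P$. ∎

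**Remark 1.** With $I(X;Y)$ in place of $\Delta(X,Y)$, (21) is the entropic form of the sharp Young inequality on $\mathbb R$ [13]. That inequality was not used in the proof.

**Theorem 3** (Sharp EPI for Dependent Variables). *Let $X$, $Y$ and $X+Y$ be real with finite entropies, and let $N(X)\ge N(Y)$. Suppose that $\Delta(X,Y)\le-\frac12\log(1-\rho^2)$, where $0\le\rho<1$. Then*
$$N(X+Y)\ge\begin{cases}N(X)+N(Y)-2\rho\sqrt{N(X)N(Y)}&\text{if }N(Y)\ge\rho^2N(X),\\[2pt](1-\rho^2)\,N(X)&\text{if }N(Y)\le\rho^2N(X).\end{cases}$$
*For all values of $N(X)$, $N(Y)$ and $\rho$, the right side is the infimum of $N(X+Y)$ over such pairs.*

*Proof.* Write $x^2=N(X)$, $y^2=N(Y)$ and $\theta=1/r'$. By (21),
$$\log N(X+Y)\ge\lambda\log\frac{x^2}\lambda+\bar\lambda\log\frac{y^2}{\bar\lambda}+A_r(\lambda)+\frac{\log(1-\rho^2)}\theta.\tag{22}$$
Letting $\lambda\to1$ and then $\theta\to1$ gives the second bound.

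For the first bound, suppose that $0<\rho<y/x$. Put $z^2=x^2+y^2-2\rho xy$, $u=1-\rho y/x$ and $v=1-\rho x/y$. Choose
$$\lambda=\frac{x^2u}{z^2},\qquad\bar\lambda=\frac{y^2v}{z^2},\qquad\theta=\frac{\rho z^2}{(1-\rho^2)xy}.$$
Then
$$1-\lambda\theta=\frac v{1-\rho^2},\qquad1-\bar\lambda\theta=\frac u{1-\rho^2},\qquad1-\theta=\frac{uv}{1-\rho^2}.$$
In particular $0<\theta<1$, and
$$A_r(\lambda)=\lambda\log u+\bar\lambda\log v-\theta^{-1}\log(1-\rho^2).$$
The right side of (22) is therefore $\log z^2$. The case $\rho=0$ follows by letting $\rho\downarrow0$. At $\rho=y/x$ the two bounds agree.

We turn to optimality. A normal pair with correlation $-\rho$ has $\Delta\le I(X;Y)=-\frac12\log(1-\rho^2)$, and it attains the first bound.

If $y<\rho x$, take such a pair $(X,Y_0)$ with $N(Y_0)=\rho^2x^2$. Let $Y$ be obtained from $Y_0$ by contracting each interval $[i/k,(i+1)/k)$ toward its left endpoint by the factor $y/(\rho x)$. This map is increasing, so $\Delta$ does not increase, and $N(Y)=y^2$. The sum has a bounded density and finite variance, and as $k\to\infty$,
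$$N(X+Y)\le2\pi e\operatorname{Var}(X+Y)\longrightarrow(1-\rho^2)x^2.\qquad∎$$

**Remark 2.** A formula like (1), with a plus sign, appears in the work of Aras and Courtade [17]. It bounds from below the *largest* entropy of a sum over couplings with bounded mutual information.

## 5. Rényi EPIs for Positively Dependent Variables

**Definition 5** (Hierarchical Ferromagnetic Law). A law on $\mathbb R^m$ is *hierarchical ferromagnetic* if it has a density
$$\prod_{i=1}^mf_i(x_i)\prod_{B\in\mathcal T}w_B\Bigl(\sum_{i\in B}x_i\Bigr).$$
Here $f_i\ge0$, each $w_B:\mathbb R\to(0,\infty]$ is log-convex, and any two index sets in $\mathcal T$ are nested or disjoint.

Independent variables are the case $w_B=1$. The class contains the Curie–Weiss and Dyson hierarchical models at every temperature, with any single-spin densities for which they are normalizable. It also contains samples from a continuous natural exponential family whose parameter is random.

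**Theorem 4** (Rényi EPI). *Let $1<r<\infty$, and let $X_1,\dots,X_m$ be real variables with densities in $L^r$. Suppose that their joint law is hierarchical ferromagnetic, or that $m=2$ and their joint law is TP2. Then $S=\sum_iX_i$ has a density in $L^r$, and for all positive weights $\lambda_i$ of sum one,*
$$h_r(S)\ge\sum_i\lambda_ih_r(X_i)+C_r(\lambda).\tag{23}$$

*Proof.* Let $P$ be any law of one of the two kinds. Let $Q$ have bounded support, $D(Q\|P)<\infty$, and marginals $Q_i$ of finite entropy. We first show that $S$ has finite entropy under $Q$ and that, for every index $k$,
$$h_Q(S)\ge\sum_i\lambda_ih(Q_i)+C_r(\lambda)-r'\bigl[D(Q\|P)-D(Q_k\|P_k)\bigr].\tag{24}$$
The proof is by induction on $m$, for all $r$ at once. The case $m=1$ is trivial.

By adding factors $w_B=1$, we may assume that $\mathcal T$ is a binary tree. Its root splits the indices into two blocks $B_1\ni k$ and $B_2$, with sums $S_1,S_2$ and total weights $\Lambda_1,\Lambda_2$. For a TP2 pair the blocks are the two singletons. Define
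$$P'=Q_{B_1}P_{B_2|B_1},\qquad P''=Q_{B_2}P'_{B_1|B_2}.$$

The law $P''$ is $P$ multiplied by a function of each block. We claim that $(S_1,S_2)$ is TP2 under $P''$. For a TP2 pair this is Lemma 1. In the hierarchical case $(S_1,S_2)$ has a density $a(s_1)b(s_2)w(s_1+s_2)$ with $w$ log-convex, and such a density is TP2. By data processing and the chain rule,
$$\Delta_Q(S_1,S_2)\le D(Q\|P'')=D(Q\|P)-D(Q_{B_1}\|P_{B_1})-D(Q_{B_2}\|P'_{B_2}).\tag{25}$$

The marginals $P_{B_1}$ and $P'_{B_2}$ are again hierarchical ferromagnetic, because products and mixtures of log-convex functions are log-convex. Apply the induction hypothesis to each, with weights $\lambda_i/\Lambda_l$ and with the order $r_l$ defined by $r_l'=r'/\Lambda_l$. After multiplication by $\Lambda_l$, the two divergence penalties are at most
$$r'\bigl[D(Q_{B_1}\|P_{B_1})-D(Q_k\|P_k)\bigr]\qquad\text{and}\qquad r'D(Q_{B_2}\|P'_{B_2}).$$
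Insert these two bounds into Theorem 2 for $(S_1,S_2)$ with weight $\Lambda_1$. By (25), the penalties add up to at most the one in (24). By Definition 4, the constants add up to
$$C_r(\Lambda_1)+\sum_{l=1,2}\Lambda_l\,C_{r_l}\bigl((\lambda_i/\Lambda_l)_{i\in B_l}\bigr)=C_r(\lambda).$$
This proves (24).

Now let $P$ be the law of $(X_1,\dots,X_m)$, with marginal densities $p_i$. Let $\phi\ge0$ be a bounded Borel function with bounded support, and let $R$ be a cube such that $z=\mathbb E_P[\phi(S)\mathbf 1_R]>0$. The law $Q=z^{-1}\phi(S)\mathbf 1_R\,P$ satisfies the assumptions of (24), since its marginal densities $q_i$ have bounded support and lie in $L^r$.

Gibbs' inequality gives the two bounds
$$h_Q(S)+r'D(Q\|P)\le r'\log\frac{\|\phi\|_{r'}}z,$$
$$h(Q_i)+r'D(Q_i\|P_i)=\frac1{r-1}\int q_i\log\frac{q_i}{p_i^r}\ge h_r(X_i).$$
Average (24) over $k$ with weights $\lambda_k$ and use these bounds. If $b$ denotes the right side of (23), we get $z\le e^{-b/r'}\|\phi\|_{r'}$. Letting $R\uparrow\mathbb R^m$,
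$$\mathbb E_P\,\phi(S)\le e^{-b/r'}\|\phi\|_{r'}.$$
By duality, $S$ has a density whose $L^r$ norm is at most $e^{-b/r'}$. This is (23). ∎

**Corollary 1** (Constant and Exponent Forms). *Under the assumptions of Theorem 4, put $c_m=r^{r'/r}\bigl(1-\frac1{mr'}\bigr)^{mr'-1}$. Then*
$$N_r^\alpha\Bigl(\sum_iX_i\Bigr)\ge c\sum_iN_r^\alpha(X_i)$$
*holds in each of the following cases.*

| Exponent $\alpha$ | Constant $c$ | Known for independent variables by |
|---|---|---|
| $1$ | $r^{r'/r}/e$ | Bobkov and Chistyakov [3] |
| $1$ | $c_m$ | Ram and Sason [4] |
| $0<\alpha<1$ | $(mc_m)^\alpha/m$ | Rioul [7] |
| $(1+\log_2c_2)^{-1}$ | $1$ | Li [6] |

*Proof.* Following [6,7], take $\lambda_i$ proportional to $N_r^\alpha(X_i)$ in (23). This gives the inequality with $\log c=\alpha A_r(\lambda)-(1-\alpha)H(\lambda)$.

For $\alpha\le1$ this function of $\lambda$ is convex and symmetric. It is therefore smallest at equal weights, where $A_r=\log c_m$. This proves the second and third rows. The first follows because $c_m\ge r^{r'/r}/e$.

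Li [6] proved that $A_r(\lambda)/H(\lambda)$, for $0<\lambda<1$, is smallest at $\lambda=\frac12$, where it equals $\log_2c_2$. This gives the last row for TP2 pairs. For a hierarchical law, apply it to the TP2 pair $(S_1,S_2)$ and use induction on the two blocks. ∎

**Remark 3.** Total positivity cannot be weakened to the condition that $Y$ is stochastically increasing in $X$. Take independent uniform variables $A\in\{0,1\}$, $B\in\{1,\dots,5\}$ and $V_1,V_2\in[0,\frac12]$. Put $X=A+V_1$ and $Y=A+2B+V_2$. Then $Y$ is stochastically increasing in $X$, but for every $r\ge1$,
$$h_r(X+Y)\le h(X+Y)\le\log3+\tfrac12<\log5=h_r(Y).$$

**Remark 4.** For vectors, log-supermodularity of the joint density gives no EPI with marginal entropies. With independent standard normal $G_i$, let $X=(G_1,G_2)$ and $Y=(G_2+tG_3,\,G_1+tG_4)$. The joint density is log-supermodular. As $t\to0$, every Rényi entropy of positive order of $X+Y$ tends to $-\infty$, while those of $X$ and $Y$ stay bounded.

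## 6. Conclusion

For two real variables, the mutual information in the entropic Young inequality can be replaced by the divergence from total positivity, with no loss in the constant. This determines the smallest possible entropy of a sum under a bound on that divergence. It also extends the Rényi EPIs of [3,4,6,7] of orders $1<r<\infty$ to totally positive pairs and to hierarchical ferromagnetic laws. As in the independent case, the constants of Corollary 1 are not claimed to be optimal on the line.

We have not settled whether (23) holds for every log-supermodular law of three or more real variables, and we have not treated orders $r<1$.
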